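# The Cost of Identical Clouds in Superposition Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Cover's superposition code, two messages are encoded separately and the codewords are combined symbol by symbol, so that all code clouds have the same shape. This paper asks how close such a code can come to capacity when its components are arbitrary codes over alphabets of size $q$. We study the weighted sum-rate $R_1+\theta R_2$, $0<\theta<1$, of broadcast channels whose first output is deterministic and whose second output either is deterministic or has strictly positive transition probabilities. There are only two possibilities. Either single-letter random superposition coding with rate splitting is already optimal, or the best component codes leave a gap to capacity of order at least $1/\log q$ and at most $\log\log q/\log q$. For deterministic channels, an exact-cover property of the channel graph decides between the two. For regular graphs without this property, the gap has order exactly $1/\log q$.

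## I. Introduction

Superposition coding comes in two forms. In Cover's form [1], each message has its own codebook and the sender transmits
$$x_i(m_1,m_2)=x\big(u_i(m_1),v_i(m_2)\big),\qquad i\in[1:n].\tag{1}$$
Every cloud is then a symbolwise image of the same codebook $v^n(\cdot)$. In Bergmans's form [2], each cloud has its own satellite codebook. Wang, Şaşoğlu, Bandemer, and Kim [3] named these forms *homogeneous* and *heterogeneous*. They proved that, for random codebooks under maximum likelihood decoding, the homogeneous rate region includes the heterogeneous one, sometimes strictly.

The structure (1), however, makes sense for any pair of codebooks, be they linear, algebraic, or found by exhaustive search. Once codebooks may be chosen freely, the heterogeneous structure is no restriction at all, while (1) still is. This raises a question that random ensembles cannot settle. With fixed alphabets for $u$ and $v$ and the best possible component codes, do identical clouds cost any rate?

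For degraded channels they cost nothing; see [4] and the references there. They also cost nothing in the limit of large alphabets, since a whole block code can serve as one symbol. On the other hand, Marton [5] showed that independent i.i.d. codebooks lose rate on the Blackwell channel. The closest result we know of is due to Salek and Smith [6], who feed independent i.i.d. streams into a finite-state combiner. They show that coming within $\delta$ of the maximum of $2R_1+R_2$ on the Blackwell channel takes $2^{\Omega(1/\sqrt\delta)}$ states.

Neither converse covers arbitrary component codes. With such codes, (1) turns the broadcast channel into an interference channel. Capacity regions of interference channels are unknown in general, and they can exceed what single-letter Han–Kobayashi coding achieves [7].

We prove a converse for all component codes and all superposition functions. It applies to $R_1+\theta R_2$, $0<\theta<1$, when receiver 1 is deterministic and receiver 2 either is deterministic or has strictly positive transition probabilities. In this setting, codes of the form (1) with fixed alphabets reach capacity only if single-letter random coding with rate splitting already does. Otherwise, coming within $\delta$ of capacity takes an alphabet of size $2^{\Omega(1/\delta)}$, which is tight up to a logarithmic factor in the exponent. Our combiner has no state, so our model and that of [6] are incomparable.

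The reason is that a few symbols of $v^n(m_2)$ reveal almost none of $m_2$, yet they account for its entire effect on the corresponding outputs. The proof reveals a small random set of coordinates and averages over its size, a device borrowed from pinning arguments [8]. The converse is the contribution of this paper. The matching constructions are standard or follow Li and El Gamal [9].

Section II defines the codes and presents two achievability schemes. Section III gives the main results, and Section IV contains further remarks. The converse is proved in the appendices.

Our notation is that of [10], except that the outputs are called $Y$ and $Z$. Logarithms are binary, $Y_S=(Y_i:i\in S)$, and $\|\cdot\|$ is the $\ell_1$ norm.

## II. Rate Regions for the Semideterministic BC

Consider a discrete memoryless broadcast channel with finite alphabets and independent uniform messages $M_1$ and $M_2$, under the average probability of error criterion. Receiver 1 observes $Y=y(X)$, where $y(\cdot)$ is onto $\mathcal Y$. Receiver 2 observes $Z\sim p(z|x)$. We call the channel *deterministic* if $Z=z(X)$, with $z(\cdot)$ onto $\mathcal Z$, and *positive* if $p(z|x)>0$ for all $x,z$.

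An *auxiliary* is a finite random variable $W$ with $W\to X\to Z$. The capacity region $\mathscr C$ is the union over $p(w,x)$ of the rate pairs satisfying
$$R_1\le H(Y),\qquad R_2\le I(W;Z),\qquad R_1+R_2\le H(Y|W)+I(W;Z);$$
see [5], [11]. Hence, for $0<\theta<1$, the maximum of $R_1+\theta R_2$ over $\mathscr C$ is
$$C_\theta=\max_{p(w,x)}F(W),\qquad F(W)=H(Y)+\theta\big[I(W;Z)-I(W;Y)\big].\tag{2}$$
The bracket is nonnegative at a maximizer, since $W$ may be taken constant.

### A. Homogeneous Codes

A code is *$q$-homogeneous* if it has the form (1) with $|\mathcal U|,|\mathcal V|\le q$. The block length, the function $x(u,v)$, the two codebooks, and the decoders are arbitrary. Let $\mathscr R(q)$ be the closed convex hull of the rate pairs achievable by such codes, and define the gap
$$\Delta_\theta(q)=C_\theta-\max_{\mathscr R(q)}\,(R_1+\theta R_2).$$
The $UV$ scheme of [3] draws both codebooks i.i.d. from $p(u)p(v)$. In particular, it achieves $(I(U;Y),I(V;Z))$.

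### B. Random Coding with Rate Splitting

The following is a case of the scheme of Cover [12] and van der Meulen [13]. Suppose there are an auxiliary $W$ and a function $B$ of $W$ such that
$$F(W)=C_\theta,\qquad I(W;Y|B)=0,\qquad I(B;Z)\le I(B;Y).\tag{3}$$
Let $V$ be a table of independent samples, one from $p(w|b)$ for each $b$ and one from $p(x|w,y)$ for each $(w,y)$, drawn independently of $U=(B,Y)$. Looking up first $W$ and then $X$ defines a function $x(u,v)$. Since $I(W;Y|B)=0$, this reproduces the joint pmf of $(B,W,X)$.

*Codebook generation:* Split $m_1$ into $(m_0,m')$ with rates $(R_0,R')$. Draw $b^n(m_0)$ i.i.d. from $p(b)$, draw $y^n(m_0,m')$ conditionally i.i.d. from $p(y|b)$, and draw $v^n(m_2)$ i.i.d. from $p(v)$.

*Encoding:* Apply (1) with $u_i=(b_i,y_i)$.

*Decoding:* Receiver 1 recovers $m_1$ if $R'<H(Y|B)$ and $R_0+R'<H(Y)$. Receiver 2 decodes $m_0$ nonuniquely and recovers $m_2$ if
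$$R_2<I(V;Z|B),\qquad R_0+R_2<I(B,V;Z).$$
These two bounds are at least $I(W;Z|B)$ and $I(W;Z)$, respectively.

By (3), $I(W;Y)=I(B;Y)$ and $I(W;Z)-I(W;Y)\le I(W;Z|B)$. Thus $(R_0,R',R_2)$ can approach
$$\big(I(B;Y),\ H(Y|B),\ I(W;Z)-I(W;Y)\big),$$
and the scheme attains $C_\theta$ with finite alphabets.

### C. Random Coding over Blocks

This construction is from [9, Sec. V]. Let $Y^k$ be i.i.d. Let $V$ be an independent random map that sends each $y^k$ to an input block producing $y^k$ at receiver 1. Applied to blocks, with $U=Y^k$ and $X^k=V(Y^k)$, the $UV$ scheme achieves
$$R_1=H(Y),\qquad R_2=\tfrac1kI(V;Z^k).\tag{4}$$

Minimizing $H(Z^k|V)$ over $p(v)$ with $p(z^k)$ fixed is a linear program, so $|\mathcal Z|^k$ values of $V$ suffice. Repeat $u$ and $v$ throughout each block and tag $u$ with the position in the block. The resulting code is $q$-homogeneous for $q\ge(2|\mathcal Y||\mathcal Z|)^k$, so we may take $k=\Theta(\log q)$.

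The strong functional representation lemma [9, Theorem 1] states that, for finite random variables $(A,A')$, there is a finite $V_0$ independent of $A$ such that $A'$ is a function of $(A,V_0)$ and
$$H(A'|V_0)\le I(A;A')+\log(I(A;A')+1)+4.$$
Apply it to $(A,A')=(Y^k,W^k)$ for a maximizer of (2). Append to $V_0$ independent randomness that generates $X^k$ from $(W^k,Y^k)$, and let $V$ be the resulting map. Then $I(V;Z^k)\ge kI(W;Z)-H(W^k|V_0)$, so (4) gives
$$\Delta_\theta(q)=O\Big(\frac{\log\log q}{\log q}\Big).\tag{5}$$

## III. Main Results

**Theorem 1.** *Let the channel be deterministic or positive, and let $0<\theta<1$.*

*(a) If some $(B,W,X)$ satisfies (3), then single-letter random homogeneous coding with rate splitting attains $C_\theta$, and $\Delta_\theta(q)=0$ for some finite $q$.*

*(b) Otherwise, there are $c,c'>0$, depending only on the channel and $\theta$, such that*
$$\frac{c}{\log q}\le\Delta_\theta(q)\le\frac{c'\log\log q}{\log q}\qquad\text{for all }q\ge4.\tag{6}$$
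*The lower bound holds even if $|\mathcal U|$ is unrestricted.*

*Proof.* Part (a) was shown in Section II-B, and the upper bound is (5). Appendix A shows that if the lower bound fails for every $c>0$, then (3) has a solution. ∎

For deterministic channels, (3) becomes a combinatorial condition that does not depend on $\theta$. The *channel graph* is the bipartite graph on $\mathcal Y\sqcup\mathcal Z$ with edges $(y(x),z(x))$. A *parallel class* of a connected component is a set of its $z$-vertices whose neighborhoods partition its $y$-vertices.

We call the graph *resolvable* if each component has a random parallel class that contains all of its $z$-vertices with equal probability. We call it *regular* if $\deg(y)$ is constant on the $y$-vertices of each component.

**Theorem 2.** *Let the channel be deterministic, and let $0<\theta<1$.*

*(a) If the graph is resolvable, the $UV$ scheme attains $C_\theta$.*

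*(b) If it is not resolvable, (6) holds.*

*(c) If it is regular and not resolvable, $\Delta_\theta(q)=\Theta(1/\log q)$.*

*Moreover, $\mathscr R(q)=\mathscr C$ for some finite $q$ if and only if the graph is resolvable both as given and with $\mathcal Y$ and $\mathcal Z$ exchanged. In that case the $UV$ scheme with time sharing achieves $\mathscr C$.*

*Proof.* For a deterministic channel,
$$F(W)=H(Y)+\theta\big[H(Z|Y)-H(Z|W,Y)-I(W;Y|Z)\big],$$
and $W=Z$ is allowed. The maximizers are therefore the pmfs under which $p(y)\propto\deg(y)^\theta$, $Z$ is uniform on the neighbors of $Y$, $H(Z|W,Y)=0$, and $W\to Z\to Y$. Fix this pmf of $(Y,Z)$. We consider the three cases in turn.

- *Part (a).* Let $U=Y$, and let $V$ consist of one random parallel class per component. Let $Z$ be the unique neighbor of $Y$ in $V$. All neighbors of $y$ are equally likely, so $(Y,Z)$ has the required pmf. On each edge, $p(v|y,z)=\mathsf P\{V=v\mid z\in V\}$ does not depend on $y$. Hence
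$$I(V;Z)=I(V;Y,Z)=H(Z|Y),$$
and the scheme attains $C_\theta$.

- *Part (b).* By Theorem 1, it suffices to show that (3) implies resolvability. Since $B\to Z\to Y$,
$$I(B;Z|Y)=I(B;Z)-I(B;Y)\le0.$$
Thus $p(b|y)=p(b|y,z)=p(b|z)$ on every edge, and $p(b|y)$ is constant on each component. Since $I(W;Y|B)=0$, so is $p(w|y)$.

  Fix a component and call this common pmf $\nu(w)$. For every $y$ in the component,
$$\nu(w)=\frac1{\deg(y)}\sum_{z\text{ adjacent to }y}p(w|z).$$
At most one term is positive, because $H(Z|W,Y)=0$. Let $P_w$ be the set of $z$ in the component with $p(w|z)>0$. Whenever $\nu(w)>0$, the set $P_w$ is then a parallel class, and $p(w|z)=\deg(y)\nu(w)$ for every edge $(y,z)$ with $z\in P_w$.

  Summing over $w$ gives $\nu\{w:z\in P_w\}=1/\deg(y)$ for every edge $(y,z)$. By connectivity, this probability is the same for all $z$ in the component.

- *Part (c).* We improve (5) by using the exponential race of [9, Remark 1]. Give each $z^k$ an independent unit exponential variable $\xi_{z^k}$. Let $V$ select, for each $y^k$, the neighbor $z^k$ in the product graph with the smallest $\xi_{z^k}$. Then $Z^k$ is uniform on the $N=\prod_j\deg(Y_j)$ neighbors of $Y^k$.

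  Given $(Y^k,Z^k)$, the variable $\xi_{Z^k}$ is exponential with rate $N$. By regularity, $N$ is a function of $Z^k$. Data processing for relative entropy gives
$$I(V;Z^k)=I(\xi;Z^k)\ge\mathsf E\,D\big(\mathrm{Exp}(N)\,\|\,\mathrm{Exp}(1)\big)\ge kH(Z|Y)-\log e.$$
By (4), the gap is at most $\theta(\log e)/k=O(1/\log q)$.

For the last claim, necessity follows from (b) and its mirror image. For sufficiency, note that the alphabets in (a) do not depend on $\theta$. Also, a compact, convex, downward closed rate region is determined by its support function in the directions $(1,\theta)$ and $(\theta,1)$, $0<\theta<1$. ∎

The variable $V$ in (a) is a perfect functional representation, a single-letter notion characterized for general channels in [14]. The bounded loss per block in (c) reflects the known smaller redundancy of singular channels in channel simulation [15], [16].

**Example 1 (Cycles).** Let the inputs be the pairs $(y,z)\in\mathbb Z_L^2$ with $z\in\{y,y+1\}$, where $L\ge3$. For even $L$, the even vertices and the odd vertices form parallel classes on either side, and the $UV$ scheme achieves $\mathscr C$. For odd $L$, there is no parallel class, and $\Delta_\theta(q)=\Theta(1/\log q)$.

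**Example 2 (Blackwell channel).** The edges are $(0,0)$, $(0,1)$, and $(1,0)$. No parallel class contains $z=1$, so (6) holds for every $\theta\in(0,1)$.

The same is true if $Z$ is passed through a binary symmetric channel with any crossover probability $\epsilon\in(0,1/2)$. To see this, suppose (3) holds. By Lemma 1 in Appendix A, the posterior $p(x|W)$ is determined by a bit $\Phi$, a function of $W$, that specifies the input used when $Y=0$. Given $\Phi=j$, the output $Y$ has a pmf $\pi_j$ of full support. A uniform bit independent of $Y$ already makes the bracket in (2) positive, so optimality forces $I(\Phi;Z)>I(\Phi;Y)$.

If $\pi_0\ne\pi_1$, then $I(W;Y|B)=0$ implies that $B$ determines $\Phi$. Hence $I(B;Z)>I(B;Y)$, contrary to (3).

If $\pi_0=\pi_1$, raise $\mathsf P\{Y=0|\Phi=1\}$ by $t$ and lower $\mathsf P\{Y=0|\Phi=0\}$ to preserve $p(y)$. Then $I(\Phi;Y)=O(t^2)$. Meanwhile $I(\Phi;Z)$ increases linearly in $t$, because $\mathsf P\{Z=1|\Phi=1\}$ moves further above $\mathsf P\{Z=1|\Phi=0\}=\epsilon$. This contradicts optimality.

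## IV. Discussion

The converse also bounds how heterogeneous an optimal code must be. Suppose $v^n(m_2)$ in (1) is replaced by $v^n(\sigma(m_1),m_2)$, where $|\mathcal V|\le q$ and $\sigma$ selects one of $2^{n\rho}$ cloud shapes. Every code has this form with $q=|\mathcal X|$ and $\rho=R_1$.

By Markov's inequality, some shape is used by at least $2^{n(R_1-\rho)}/4$ messages and has at most twice the average probability of error. These messages form a homogeneous subcode. In case (b) of Theorem 1, every rate pair achieved in this way therefore satisfies
$$R_1+\theta R_2\le C_\theta+\rho-c/\log q\qquad(q\ge4).$$
Codes that attain $C_\theta$ thus need exponentially many cloud shapes. On these channels, optimizing the codebooks reverses the ordering that [3] establishes for random ones.

Several questions remain. The constant $c$ comes from a compactness argument and is not explicit. We do not know whether the factor $\log\log q$ is needed outside the regular deterministic case. Theorem 1 does not cover $\theta\ge1$ or a noisy second output with some zero transition probabilities. In particular, it leaves open whether a finite alphabet attains the sum-capacity of the Blackwell channel.

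## Appendix A: Proof of the Lower Bound in (6)

Write $d(W)=C_\theta-F(W)\ge0$. Suppose the lower bound fails for every $c>0$, with only $|\mathcal V|$ restricted. We construct a sequence of triples $(B,W,X)$, with $B$ a function of the auxiliary $W$, such that
$$d(W)=o(1),\qquad I(W;Y|B)=o(1),\qquad I(B;Z)\le I(B;Y)+o(1).\tag{7}$$

This suffices. The quantities in (7) depend only on $p(x)$, $H(Y|B)$, $H(Z|B)$, $H(Y|W)$, and $H(Z|W)$. Apply the support lemma [10, App. C], first to $W$ given each value of $B$ and then to $B$. This preserves these quantities while bounding both alphabets in terms of $|\mathcal X|$. A subsequential limit then satisfies (3).

### Step 1: Choice of codes and scales

For a code of length $n$, put
$$R_1=\tfrac1nI(M_1;Y^n),\qquad R_2=\tfrac1nI(M_2;Z^n),\qquad\delta=C_\theta-R_1-\theta R_2.$$
Inequality (10) below shows that $\delta\ge0$. By our assumption and Fano's inequality, there is a sequence of homogeneous codes, each with its own $n$ and its own bound $q\ge4$ on $|\mathcal V|$, along which
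$$\gamma=(\delta+1/n)\log q\to0.$$
All limits refer to this sequence, and implied constants depend only on the channel and $\theta$. The integers $r=\lceil\gamma^{-1/3}(n\delta+1)\rceil$ and $s=\lceil\gamma^{-2/3}(n\delta+1)\rceil$ satisfy
$$n\delta+1=o(r),\qquad r=o(s),\qquad s\log q=o(n).\tag{8}$$

Relabel the coordinates by an independent uniform permutation $Q$, and let $M=(Q,M_2)$. Now $V^n$ is a function of $M$, and every $(X_i,Y_i,Z_i)$ has the same law, which we denote by $(X,Y,Z)$. Quantities conditioned on $Q$ are unchanged when the indices are permuted.

For an auxiliary at coordinate $i$,
$$d(W)=\kappa-\theta\big[H(Y_i|W)-H(Z_i|W)\big],\qquad\kappa=C_\theta-(1-\theta)H(Y)-\theta H(Z).$$
Let $J$ be a set of coordinates and let $G\to X_J\to Z_J$. Telescoping, as in the Csiszár sum identity, gives
$$\Lambda(J,G):=|J|\kappa-\theta\big[H(Y_J|G)-H(Z_J|G)\big]=\sum_{i\in J}d\big(G,Z_{J\cap[1:i-1]},Y_{J\cap[i+1:n]}\big),\tag{9}$$
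where the $i$th term is evaluated at coordinate $i$. Put $\Lambda=\Lambda([1:n],M)\ge0$.

We have
$$nR_1\le nH(Y)-H(Y^n|Q,M_1),\qquad nR_1\le H(Y^n|M),\qquad nR_2\le nH(Z)-H(Z^n|M).$$
Adding these with weights $1-\theta$, $\theta$, and $\theta$ yields
$$\Lambda+(1-\theta)H(Y^n|Q,M_1)\le n\delta.\tag{10}$$
Since $R_1\le H(Y)$, every auxiliary $W$ for $X$ also satisfies
$$R_2\ge I(W;Z)-I(W;Y)-\delta/\theta.\tag{11}$$

### Step 2: Use of homogeneity

For any set $S$, the inputs $X_S$ are a function of $(Q,M_1,V_S)$. Hence $I(M_2;M_1,Z_S|Q,V_S)=0$, and (10) gives
$$I(M_2;Z_S,Y^n|Q,V_S)\le H(Y^n|Q,M_1)\le\frac{n\delta}{1-\theta}.\tag{12}$$

Partition $[1:n]$ into $S$, $L$, $\{i\}$, and $T$, with $|S|=a$ and $|L|=\ell$. At coordinate $i$, define
$$W_{a,\ell}=(M,Z_S,Y_T),\qquad B_{a,\ell}=(Q,V_S,Z_S,Y_T).$$
The second is a function of the first. For fixed $\ell$, (9) and (10) give
$$\sum_{a=0}^{n-\ell-1}d(W_{a,\ell})=\Lambda([1:n-\ell],M)\le n\delta+O(\ell).$$
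For fixed $a$, the chain rule and (12) give
$$\sum_{\ell=0}^{n-a-1}I(W_{a,\ell};Y_i|B_{a,\ell})=I(M_2;Y_{S^c}|Q,V_S,Z_S)=O(n\delta).$$

All terms are nonnegative. Over $s\le a<2s$ and $0\le\ell<r$, the average of $d(W_{a,\ell})+I(W_{a,\ell};Y_i|B_{a,\ell})$ is therefore $O(r/s+n\delta/r)=o(1)$. Choose $(a,\ell)$ with value at most this average, and fix disjoint sets $S,L$ of these sizes.

For $i\notin S\cup L$, denote the corresponding set and variables by $T_i$, $W_i$, and $B_i$. Then
$$d(W_i)=o(1),\qquad I(W_i;Y_i|B_i)=o(1).\tag{13}$$
Every $B_i$ is a function of $A=(Q,V_S,Z_S,Y^n)$. By (8) and (12),
$$I(M_2;A)\le2s\log q+O(n\delta)=o(n).\tag{14}$$

### Step 3: Deterministic channels

By (14) and symmetry,
$$nR_2\le I(M_2;A)+H(Z^n|A)\le nH(Z_i|B_i,Y_i)+o(n).$$
Taking $W=Z$ in (11) gives $R_2\ge H(Z|Y)-o(1)$. Hence $I(B_i;Z_i|Y_i)=o(1)$, and so $I(B_i;Z_i)\le I(B_i;Y_i)+o(1)$. Together with (13), this proves (7).

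### Step 4: Positive channels

We may assume from the outset that inputs with the same $y(x)$ have distinct rows $p(\cdot|x)$. Indeed, merging duplicates affects neither the achievable rates nor the solvability of (3). A *strategy* is a map $\phi:\mathcal Y\to\mathcal X$ with $y(\phi(y))=y$. The following lemma is proved in Appendix B.

**Lemma 1.** *For such a positive channel, there are a constant $K$, a family of strategies $\phi$ with associated full-support pmfs $\pi_\phi$ on $\mathcal Y$, and a rule selecting a member $\phi_W$ as a function of the posterior $p_{X|W}(\cdot|W)$, with the following properties.*

*(i) Every auxiliary satisfies $I(X;Z|W,Y)\le Kd(W)$.*

*(ii) If $d(W)\to0$, then $\mathsf P\{X\ne\phi_W(Y)\}\to0$ and $\mathsf E\|p_{Y|W}(\cdot|W)-\pi_{\phi_W}\|\to0$.*

*(iii) If $d(W)\to0$ and $\psi$ is a strategy determined by $W$ with $\mathsf P\{X\ne\psi(Y)\}\to0$, then $\mathsf P\{\psi\ne\phi_W\}\to0$.*

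Let $\Phi_i=\phi_{W_i}$. Let $B_i'$ be the pmf $\pi_\phi$ nearest to $p_{Y_i|B_i}(\cdot|B_i)$, with a fixed rule for ties. There are finitely many $\pi_\phi$, so (13), Pinsker's inequality, and (ii) give
$$\mathsf P\{B_i'\ne\pi_{\Phi_i}\}=o(1).\tag{15}$$
We first show that receiver 2 nearly knows the strategies $\Phi_i$. We then include them in a new auxiliary.

*Recovering the strategies.* For $0\le b<n$, let $W_b^+=(M,Z_{\{i\}^c},Y_{T'})$, where $i\notin T'$ and $|T'|=b$. The identity
$$H(Y|W)-H(Z|W)=H(Y|Z,W)-H(Z|Y,W)$$
and the chain rule give
$$\sum_bd(W_b^+)=n\kappa-\theta H(Y^n|M,Z^n)+\theta\sum_bH(Z_i|Y_i,W_b^+),$$
$$\Lambda=n\kappa-\theta H(Y^n|M,Z^n)+\theta H(Z^n|M,Y^n).$$
Now $H(Z^n|M,Y^n)\ge nH(Z|X)$, and $W_b^+$ determines $W_{n-1-b,0}$. By (i),
$$\sum_bd(W_b^+)\le\Lambda+\theta\sum_bI(X_i;Z_i|Y_i,W_{n-1-b,0})\le(1+K)\Lambda=o(s).$$
Hence $d(W_b^+)=o(1)$ for some $b=b_0<s$ and for some $b=b_1\ge n-s$.

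Fix a set $T_0$ of size $b_0$ disjoint from $S\cup L$. Let $J=(S\cup L\cup T_0)^c$, so that $|J^c|=o(n)$. For $i\in J$, form $W_{b_0}^+$ using $T_0$, and form $W_{b_1}^+$ using a set that contains $T_i$. This is possible because $|T_i|<n-s$.

Then $W_{b_1}^+$ determines both $W_i$ and $W_{b_0}^+$. By (ii) and (iii), the strategies of these three auxiliaries agree with probability $1-o(1)$, uniformly in $i$ by symmetry. Thus $\Phi_i$ can be guessed from $(M,Z^n,Y_{T_0})$ with error probability $o(1)$.

Put $G=(M,\Phi_J,B_J')$. Fano's inequality, (15), and $|J^c|=o(n)$ give
$$H(G|M,Z_J)=o(n).$$
Moreover, $G$ is a function of $(M,Z_S,Y^n)$. Hence $G\to X_J\to Z_J$ and $H(G|M,Y_J)=o(n)$. It follows that
$$\Lambda(J,G)=\Lambda(J,M)+\theta\big[H(G|M,Z_J)-H(G|M,Y_J)\big]=o(n).\tag{16}$$

*The new auxiliary.* Let $\tau$ be uniform on $J$ and independent of everything else. Set
$$W=\big(\tau,G,Z_{J\cap[1:\tau-1]},Y_{J\cap[\tau+1:n]}\big),\qquad B=B_\tau',\qquad(X,Y,Z)=(X_\tau,Y_\tau,Z_\tau).$$
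By (9) and (16), $d(W)=o(1)$.

The strategy $\Phi_\tau$ is determined by $W$, and $\mathsf P\{X\ne\Phi_\tau(Y)\}=o(1)$. By (iii), (ii), and (15),
$$\mathsf E\|p_{Y|W}(\cdot|W)-B\|=o(1).$$
By Jensen's inequality, the same holds with $p_{Y|B}(\cdot|B)$ in place of $p_{Y|W}(\cdot|W)$. Uniform continuity of entropy gives $I(W;Y|B)=o(1)$.

Finally, $(Q,B_J')$ is a function of $A$, so (14) yields
$$\begin{aligned}
nR_2&\le I(M_2;Q,B_J')+I(M_2;Z_J|Q,B_J')+H(Z_{J^c})\\
&\le\sum_{i\in J}H(Z_i|B_i')-H(Z_J|G)+o(n)\\
&\le|J|\big[H(Z|B)-H(Z|W)\big]+o(n).
\end{aligned}$$
Thus $R_2\le I(W;Z)-I(B;Z)+o(1)$. Comparing with (11), we obtain
$$I(B;Z)\le I(W;Y)+o(1)=I(B;Y)+o(1).$$
This proves (7). ∎

## Appendix B: Proof of Lemma 1

Let $p_Y^*$ and $p_Z^*$ be the output pmfs of a maximizer of (2). Positivity gives $p_Z^*>0$ and makes $H(Z)$ Lipschitz in $p(x)$. We also have $p_Y^*>0$. Otherwise, adding with probability $t$ a new value of $W$ that produces a missing $y$ would increase $F$ by $(1-\theta)t\log(1/t)-O(t)$.

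For a pmf $\mu$ on $\mathcal X$, define the continuous function
$$g(\mu)=C_\theta+\mathsf E_\mu\big[(1-\theta)\log p_Y^*(Y)+\theta\log p_Z^*(Z)\big]+\theta\big[H_\mu(Z)-H_\mu(Y)\big].$$
With $\mu_W=p_{X|W}(\cdot|W)$, direct substitution gives
$$d(W)=\mathsf E\,g(\mu_W)+(1-\theta)D(p_Y\|p_Y^*)+\theta D(p_Z\|p_Z^*).\tag{17}$$
Add to the maximizer, with probability $t$, a new value of $W$ with posterior $\mu$. Then $0\le d=tg(\mu)+O(t^2)$, so $g\ge0$.

Every zero of $g$ has a $Y$-marginal of full support. Otherwise, moving mass $t$ to a missing $y$ would change $g$ by $O(t)-\theta t\log(1/t)$, which is negative for small $t$. By compactness, there is $\eta>0$ such that $g(\mu)\ge\eta$ whenever $\min_y\mu_Y(y)\le\eta$.

Now suppose that $\min_y\mu_Y(y)>\eta$, and put
$$\omega_y=\sum_x\mu(x|y)\,\big\|p(\cdot|x)-\mu_{Z|Y}(\cdot|y)\big\|^2.$$
Write $X=\Psi(Y)$, where the entries $\Psi(y)\sim\mu(\cdot|y)$ are independent of each other and of $Y$. Let $\mu^\Psi$ be the law of $X$ given $\Psi$. For every $y$, Pinsker's inequality gives
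$$g(\mu)=\mathsf E\,g(\mu^\Psi)+\theta I(\Psi;Z)\ge\theta I(\Psi(y);Z)\ge\tfrac12\theta\eta^2\omega_y\log e.\tag{18}$$
Bounding relative entropy by $\chi^2$-divergence gives
$$I_\mu(X;Z|Y=y)\le\frac{\omega_y\log e}{\min_{x,z}p(z|x)}.$$
For the remaining $\mu$, we have $g(\mu)\ge\eta$ and $I_\mu(X;Z|Y)\le\log|\mathcal Z|$. Hence there is $K$ with $I_\mu(X;Z|Y)\le Kg(\mu)$ for all $\mu$. Averaging and using (17) proves (i).

By (18) and the distinctness of the rows, each zero of $g$ is supported on $\phi(\mathcal Y)$ for some strategy $\phi$. On pmfs supported on this set, $g$ is an affine function minus $\theta H(Y|Z)$. Here $H(Y|Z)$ is strictly concave: equality in concavity requires equal posteriors of $Y$ given $Z$, and by positivity equal posteriors force equal priors. So $g$ has at most one zero for each strategy. It has at least one zero in all, by (17) at the maximizer.

Take as the family those strategies that carry a zero, and let $\pi_\phi$ be the $Y$-marginal of that zero. Let $\phi_W$ be the strategy of the zero nearest to $\mu_W$, with a fixed rule for ties, and let $\zeta_W$ be the distance to it. If $d(W)\to0$, then $\mathsf E\,g(\mu_W)\to0$ by (17), and compactness gives $\mathsf E\,\zeta_W\to0$. This proves (ii).

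If $\psi(y)\ne\phi_W(y)$ for some $y$, then
$$\mathsf P\{X\ne\psi(Y)\mid W\}\ge\mu_W(\phi_W(y))\ge\eta-\zeta_W.$$
Therefore $\eta\,\mathsf P\{\psi\ne\phi_W\}\le\mathsf P\{X\ne\psi(Y)\}+\mathsf E\,\zeta_W$, which proves (iii). ∎
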